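# A Vertex Sampling Theorem for $r$-Robustness of a Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus algorithms rely on a topological property called $r$-robustness. We ask how much of this property is inherited by the subgraph induced by a random set of vertices. Let each vertex of an $r$-robust digraph on $n$ vertices be kept independently with probability $p$, so that the expected sample size is $t=pn$. For a fixed error $\epsilon$ and a fixed failure probability, we prove that the sample has robustness at least $(1/2-\epsilon)pr$ once $t$ exceeds a constant times $(n/r)\ln^2(2n/r)$. It has robustness at least $(1-\epsilon)pr$ once $t$ exceeds a constant times $(n/r)^2\ln^2(2n/r)$. No assumption on the degrees is needed. The constant $1/2$ is optimal when $p\to0$ and $n/r\ll t\ll(n/r)^2$. On digraphs of size polynomial in $r$, it is also optimal for every fixed $p<1$.

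## I. Introduction

A network that runs a resilient consensus algorithm must keep working when some agents lie. For the W-MSR algorithm, a sufficient condition is that the network be $r$-robust, with $r$ more than twice the number of malicious in-neighbors of any honest agent [2]. In practice only part of the network may take part, because agents crash, sleep, or are left out of a committee. The robustness of that part is then what matters.

Deciding $r$-robustness is coNP-complete [3], and exact methods use enumeration [4] or integer programming [5]. Robustness has also been studied in several random graph models [3], [6]. Yi, Wang, He, Patterson, and Johansson [1] gave an approximate test for digraphs of large minimum in-degree. Their algorithm samples a vertex set $U$ and extends each partition of $U$ to the whole digraph. They note that it does not use the induced subgraph $G[U]$, which they suggest using for pruning. This raises a basic question: is $G[U]$ itself robust?

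For other measures of redundancy, such questions have been answered. Above logarithmic thresholds, edge sampling turns edge connectivity $k$ into about $pk$ [7]. Vertex sampling turns vertex connectivity $k$ into $\Omega(p^2k)$, which is tight [8], [9], and toughness $k$ into $\Omega(p^2k)$ [10]. These results do not give lower bounds on robustness, since a highly connected graph need not be $2$-robust [3]. We know of no earlier bound of this kind for the robustness of induced subgraphs of arbitrary digraphs.

The main contribution of this paper is to determine the worst-case ratio between the robustness of $G[U]$ and $pr$, outside two transition windows of polylogarithmic width. For small $p$, large $n/r$, and up to an arbitrarily small fixed error, the answer is as follows.

| Expected sample size $t$ | Worst-case ratio |
|---|---|
| $n/r\le t\le\frac14(n/r)\ln(n/r)$ | $0$ |
| $(n/r)\ln^2(n/r)\ll t\ll(n/r)^2$ | $1/2$ |
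| $t\gg(n/r)^2\ln^2(n/r)$ | $1$ |

Thus robustness scales with $p$ under vertex sampling, whereas vertex connectivity can scale with $p^2$. When $r$ is proportional to $n$, the sample sizes do not depend on $n$.

The lower bound in the middle row is the main result. There are exponentially many pairs of sets to exclude, and one missing vertex affects all of its out-neighbors at once. We handle the first difficulty by describing a separating set with few sampled vertices, in the spirit of sample compression [14] and graph containers [15]. We handle the second with fractional labels, updated and analyzed as in online learning [16]. That step also borrows the subsampling idea behind margin bounds [17] and an order-statistics estimator [18]. The last row follows a more familiar route: enumeration on a subsample [11], [12] and linear programming duality [13].

*Outline.* Section II gives definitions and Section III states the problem. Section IV describes a test based on $G[U]$ and the compression procedure used to analyze it. Section V contains the main theorems. Section VI discusses consequences and limitations, and Section VII concludes. Supporting proofs are in the appendix.

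## II. Preliminaries

### A. Concepts and Notations

Let $G=(V,E)$ be a digraph with $n\ge2$ vertices and no loops or parallel edges. We write $N(v)$ for the set of in-neighbors of $v$, and $d_{\min}$ for the minimum in-degree. A *clique* is a vertex set with all edges present in both directions. For a function $\varphi$ on $V$, let $\varphi(X)=\sum_{u\in X}\varphi(u)$.

**Definition 1** ([2]). A nonempty set $S\subseteq V$ is *$r$-reachable* if $|N(v)\setminus S|\ge r$ for some $v\in S$. The digraph is *$r$-robust* if, of any two disjoint nonempty vertex sets, at least one is $r$-reachable.

Let $R(G)$ be the largest $r$ for which $G$ is $r$-robust. An *$s$-witness* is a pair $(A,B)$ of disjoint nonempty sets in which every vertex has at most $s$ in-neighbors outside its own set. Then $R(G)$ is the least $s$ for which an $s$-witness exists. The pairs $(\{v\},V\setminus\{v\})$ show that $d_{\min}\ge R(G)$ when $R(G)\ge2$.

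A set $W$ *separates* $(A,B)$ if $A\subseteq W$ and $B\cap W=\varnothing$.

### B. The Condition for Resilient Consensus

Suppose that a fixed synchronous network is $(2F+1)$-robust and that each honest vertex has at most $F$ malicious in-neighbors. Then W-MSR with parameter $F$ brings the honest vertices to asymptotic agreement within the range of their initial values [2].

## III. Problem Formulation

Throughout, $U$ contains each vertex independently with probability $p$. We fix $0<\epsilon<1/2$ and $0<\delta<1$, assume $t=pn\ge1$, and put
$$L=\ln(60t/\delta).$$
Note that $L\ge4$. Any event concerning $R(G[U])$ includes the requirement $|U|\ge2$.

**Problem 1.** Given $n$, $r$, and $p$, find the largest $\kappa$ such that every $r$-robust digraph on $n$ vertices satisfies $R(G[U])\ge(\kappa-\epsilon)pr$ with probability at least $1-\delta$.

A vertex with $r$ in-neighbors outside a fixed set keeps about $pr$ of them, which suggests $\kappa=1$. However, a witness in $G[U]$ may be chosen after $U$ is known.

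## IV. Algorithm

### A. The Subgraph Test

An answer $\kappa$ to Problem 1 gives a test that reads only $d_{\min}$ and $G[U]$.

> **Algorithm 1:** SubgraphTest$(G,r,p,\epsilon,\kappa)$
> 1. If $d_{\min}<r$, reject.
> 2. Sample $U$ and compute $R(G[U])$ exactly.
> 3. Accept if $R(G[U])\ge(\kappa-\epsilon)pr$. Otherwise reject.

The rest of this section describes a procedure that is used only in the analysis.

### B. Compression Outline

Let $(A,B)$ be a witness in $G[U]$, and let $W$ separate it. We repeatedly delete vertices that have many outside in-neighbors in $G$, once starting from $W$ and once from $V\setminus W$. Whenever a vertex of $A\cup B$ is deleted, we record it, shift its in-neighbors slightly toward its side, and start again.

If the process stops early, the recorded vertices describe a new separating set, which has a shorter description than $W$. If it runs for long, the record identifies many edges entering $A$ or $B$ from outside. A union bound then shows that the sample contains its fair share of them.

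### C. The Compression Procedure

Let $\eta=1/(2\lceil2/\epsilon\rceil)$ and $\theta=2/\eta^2$. Then $1/\eta$ is an even integer and $\epsilon/5\le\eta\le\epsilon/4$. Let
$$c(x)=\min\{1,\max\{0,1-x\}\}.$$
This function is nonincreasing and $1$-Lipschitz, and $c(x)+c(1-x)=1$.

A *record* $\pi$ is a finite sequence of entries $(v,+)$ or $(v,-)$, with repetitions allowed. It *lies in $U$* if all its vertices do. Let $a_\pi(u)$ be the number of entries $(v,+)$ with $u\in N(v)$, and define $b_\pi(u)$ likewise for the sign $-$. For $X\subseteq V$, define the weights
$$w^\pm_\pi(u,X)=c\big(\chi\pm\eta(a_\pi(u)-b_\pi(u))\big),\qquad
\chi=\begin{cases}\mathbf 1_X(u)&\text{if }a_\pi(u)+b_\pi(u)<\theta,\\ 1/2&\text{otherwise,}\end{cases}$$
and the loads
$$\operatorname{load}^\pm_\pi(v,X)=\sum_{u\in N(v)}w_\pi^\pm(u,X).$$
For the empty record, both loads equal $|N(v)\setminus X|$. We call $X$ *$(\pi,\pm)$-stable* if $\operatorname{load}^\pm_\pi(v,X)<r/2$ for all $v\in X$.

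> **Algorithm 2:** Peel$(W,\pi,\pm)$
> 1. Set $X\gets W$.
> 2. While some $v\in X$ has $\operatorname{load}^\pm_\pi(v,X)\ge r/2$, delete the first such vertex in a fixed order of $V$.
> 3. Return $X$.

Loads do not increase when $X$ grows. Hence Peel returns a stable set that contains every stable subset of $W$. Each record describes three sets:
$$W_1(\pi)=\{\text{vertices of }\pi\},\quad W_2(\pi)=\operatorname{Peel}(V,\pi,+),\quad W_3(\pi)=V\setminus\operatorname{Peel}(V,\pi,-).$$

> **Algorithm 3:** Compress$(W,A,B)$, where $W$ separates $(A,B)$
>
> Start with the empty record $\pi$, and repeat:
> 1. If Peel$(W,\pi,+)$ deletes a vertex of $A$, append $(v,+)$, where $v$ is the first such vertex deleted.
> 2. Otherwise, if Peel$(V\setminus W,\pi,-)$ deletes a vertex of $B$, append $(v,-)$, where $v$ is the first such vertex deleted.
> 3. Otherwise, return $\pi$.

We do not require Compress to terminate.

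## V. Algorithm Analysis

In the following, $C$ is a sufficiently large absolute constant.

**Theorem 1.** *If $G$ is $r$-robust and $pr\ge C\epsilon^{-4}L^2$, then with probability at least $1-\delta$,*
$$R(G[U])\ge(1/2-\epsilon)pr.$$

**Theorem 2.** *If $G$ is $r$-robust and $pr\ge C\epsilon^{-4}L^2\,n/r$, then with probability at least $1-\delta$,*
$$R(G[U])\ge(1-\epsilon)pr.$$

**Theorem 3.** *Let $r\ge2$ be even.*

1. *For every $n\ge28r$, there is a digraph on $n$ vertices with $R(G)=r$ and $d_{\min}=3r$ such that, for every $p$,*
$$\mathbb P\big[R(G[U])\le(1/2+\epsilon)pr\big]\ge1-8p-\frac{192pr^2}{n}-\frac1{\epsilon^2pr}.$$
2. *For fixed $\epsilon$ and fixed $p\in(0,1)$, there are digraphs with $R(G)=r$ and $n=r^{O(1)}$ for which this probability tends to $1$ as $r\to\infty$. The exponent depends on $p$.*

The sample sizes quoted earlier follow from $pr=tr/n$ and $L=\ln(60/\delta)+\ln(pr)+\ln(n/r)$. Theorems 2 and 3 are proved in Appendices C and D. For Theorem 1 we prepare four lemmas, whose proofs are in Appendix B.

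*Sampling.* A function that is described by few sampled vertices cannot be badly undersampled.

**Lemma 1.** *Let $0<\eta<1$, and assign to every record $\pi$ a function $\varphi_\pi:V\to[0,1]$ that does not depend on $U$. With probability at least $1-\delta/5$, every record lying in $U$ with $1\le|\pi|\le4t$ satisfies*
$$(1-\eta)p\,\varphi_\pi(V)\le\varphi_\pi(U)+|\pi|L/\eta.$$

*Separating a Witness.* The next lemma is the only place where the proof of Theorem 1 uses robustness. It is also the source of the factor $1/2$.

**Lemma 2.** *If $G$ is $r$-robust and Compress$(W,A,B)$ returns $\pi$, then $W_2(\pi)$ or $W_3(\pi)$ separates $(A,B)$.*

*Charging the Loads.* Take any set $W$ and any record $\pi$ with entries $(v_j,e_j)$, $1\le j\le k$. Let $\pi_j$ be its prefix of length $j$. Consider Peel$(W,\pi_{j-1},+)$ if $e_j=+$, and Peel$(V\setminus W,\pi_{j-1},-)$ otherwise. Let $X_j$ be the current set just before $v_j$ is deleted, or $\varnothing$ if $v_j$ is never deleted. The *charge* of $u$ is
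$$f(u)=\sum_{j:\,u\in N(v_j)}w^{e_j}_{\pi_{j-1}}(u,X_j).$$
It is determined by $W$ and $\pi$ alone.

**Lemma 3.** *For all $W$ and $\pi$, we have $f\le(1+\eta)\min\{a_\pi,b_\pi\}+2\theta$. If $\pi$ consists of the first $k$ entries appended by Compress$(W,A,B)$, then also $f(V)\ge kr/2$ and $f\le(1+2\eta)\tau$, where*
$$\tau(u)=a_\pi(u)\mathbf 1[u\notin A]+b_\pi(u)\mathbf 1[u\notin B].$$

*Shared In-Neighbors.* The charge can be large at a vertex that feeds many recorded vertices of both signs, so Lemma 1 does not control it directly. Define
$$H_\pi=\{u:\min\{a_\pi(u),b_\pi(u)\}\ge\theta\},\qquad h_\pi=\min\{a_\pi,b_\pi\}\,\mathbf 1_{H_\pi}.$$

**Lemma 4.** *Suppose the conclusion of Lemma 1 holds for the functions $\mathbf 1_{H_\pi}$. Then every record lying in $U$, of length $1\le k\le2t$, satisfies*
$$(1-\eta)^2p\,h_\pi(V)\le h_\pi(U)+\theta kL^2/\eta.$$

**Proof of Theorem 1.** For a set $W$ and a record $\pi$, put $g=\max\{0,f-(1+\eta)h_\pi\}$. Lemma 3 gives $0\le g\le4\theta$.

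We apply Lemma 1 four times. The first application is to the functions $\mathbf 1_{H_\pi}$. For the other three, fix $i\in\{1,2,3\}$. Split each record of even length into halves $\sigma$ and $\pi$, and assign to it the function $g/(4\theta)$ for the pair $(W_i(\sigma),\pi)$. Records of odd length receive the zero function.

Since $t\ge pr\ge CL^2$, a Chernoff bound gives $2\le|U|\le2t$ with probability at least $1-\delta/5$. All five events hold with probability at least $1-\delta$, and we now assume them.

Let $(A,B)$ be an $s$-witness in $G[U]$. Choose a shortest record $\sigma$ lying in $U$ for which some $W=W_i(\sigma)$ separates $(A,B)$, and let $k=|\sigma|$. Listing $A$ shows that $k\le2t$. The empty record describes only $\varnothing$ and $V$, so $k\ge1$.

Run Compress$(W,A,B)$. Its record lies in $A\cup B\subseteq U$. By Lemma 2 and the minimality of $k$, it cannot return a record of length less than $k$. Let $\pi$ consist of its first $k$ entries, and write $h=h_\pi$. The concatenation $\sigma\pi$ lies in $U$ and has length $2k\le4t$, so
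$$(1-\eta)p\,g(V)\le g(U)+8\theta kL/\eta.\tag{1}$$

Each recorded vertex has at most $s$ sampled in-neighbors outside its own set, so $\tau(U)\le ks$. Since $A$ and $B$ are disjoint, $h\le\tau$. By Lemma 3,
$$f\le(1+\eta)h+g=\max\{f,(1+\eta)h\}\le(1+2\eta)\tau.\tag{2}$$
Combining $f(V)\ge kr/2$ with (1), (2), and Lemma 4 gives
$$\begin{aligned}
(1-\eta)^2\,\frac{pkr}{2}
&\le(1-\eta)^2p\,\big[(1+\eta)h(V)+g(V)\big]\\
&\le(1+\eta)h(U)+g(U)+\frac{\theta k}{\eta}\big[(1+\eta)L^2+8L\big]\\
&\le(1+2\eta)ks+\frac{8kL^2}{\eta^3}.
\end{aligned}$$
Therefore $s\ge(1/2-2\eta)pr-8L^2/\eta^3$. As $\epsilon/5\le\eta\le\epsilon/4$, this is at least $(1/2-\epsilon)pr$ when $C\ge2000$. ∎

## VI. Discussion

### A. Testing from the Induced Subgraph

**Corollary 1.** *Let $r\le n$. Suppose that $p$ satisfies the condition of Theorem 1 and $\kappa=1/2$, or that of Theorem 2 and $\kappa=1$. With probability at least $1-\delta$, Algorithm 1 accepts if $G$ is $r$-robust, and rejects if $R(G)\le(\kappa-2\epsilon)r$.*

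*Proof.* Acceptance follows from the theorems. For rejection, we may assume $d_{\min}\ge r$. Take a $(\kappa-2\epsilon)r$-witness $(A,B)$. Both sets have at least $2\epsilon r$ vertices, so both meet $U$ except with probability $2e^{-2\epsilon pr}$. The expected number of sampled vertices of $A\cup B$ with at least $(\kappa-\epsilon)pr$ sampled in-neighbors outside their own set is at most $te^{-\epsilon^2pr/2}$. These two quantities sum to less than $\delta$. ∎

Yi et al. [1] distinguish $(r_0+\Delta)$-robust digraphs from those that are not $r_0$-robust. They sample $\tilde O((n/\Delta)^2)$ vertices and assume $d_{\min}>2r_0+\Delta$, where $\tilde O$ hides logarithmic factors. When $\Delta\ge2r_0$, Corollary 1 with $r=r_0+\Delta$, $\kappa=1/2$, and $\epsilon=1/12$ needs only $\tilde O(n/\Delta)$ vertices and no degree assumption. Its error is two-sided, whereas theirs is one-sided.

### B. Splitting a Network

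**Corollary 2.** *If $G$ is $r$-robust and $r/k\ge C\epsilon^{-4}\ln^2(120n)$, then $V$ can be partitioned into $k$ sets, each inducing a digraph of robustness at least $(1/2-\epsilon)r/k$.*

*Proof.* Color the vertices uniformly at random with $k$ colors. Apply Theorem 1 to each color class with $p=1/k$ and $\delta=1/(2k)$. ∎

### C. Consensus with Few Transmitters

Let $G_U$ be the digraph on all of $V$ that keeps only the edges leaving vertices of $U$. In this network every agent listens, but only the sampled agents transmit. Theorem 1 holds for $G_U$ with $L=\ln(60n/\delta)$. Indeed, Lemma 1 then holds for all records, since there are $(2n)^j$ of length $j$. The rest of the proof is unchanged, with $A,B\subseteq V$ and $k\le n$.

Under this hypothesis, suppose the malicious set is fixed before sampling, and every honest vertex has at most $(1/4-2\epsilon)r$ malicious in-neighbors. By a Chernoff bound, with probability at least $1-\delta$ each has at most $F=\lfloor(1/4-\epsilon)pr\rfloor$ of them in $G_U$. Since $2F+1\le(1/2-\epsilon)pr$, W-MSR succeeds on $G_U$ with probability at least $1-2\delta$. For fixed $\epsilon$ and $\delta$, it thus suffices that $O((n/r)\ln^2n)$ agents transmit.

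### D. Limitation of the Results

For fixed $\epsilon$ and $\delta$, Theorem 1 needs $pr$ to be of order $\ln^2(2n/r)$. We can show that one logarithm is necessary, but we do not know whether the second is.

Take $\lfloor n/(2r)\rfloor-1$ pairs of sets $Y_i,Z_i$ of size $r$, and let the remaining vertices form a clique $K$. Vertices of $Y_i$ have in-neighborhood $K$, and vertices of $Z_i$ have in-neighborhood $Y_i$. A nonempty set that is not $r$-reachable meets $K$, and hence contains more than half of $K$. So the digraph is $r$-robust.

Let $p\le1/2$ and $1\le pr\le\frac14\ln(n/r)$. Independently for each $i$, the sample misses $Y_i$ and meets $Z_i$ with probability at least $\frac12\sqrt{r/n}$. As $n/r\to\infty$, this happens for two indices with probability tending to $1$. Then $G[U]$ has two vertices without in-neighbors, and $R(G[U])=0$.

## VII. Conclusion and Future Work

We have shown that a vertex sample of size $\tilde O(n/r)$ keeps nearly half of its proportional share of robustness, and that one of size $\tilde O((n/r)^2)$ keeps nearly all of it. Between these sizes, for small $p$, the loss of one half can occur. It remains open to find the exact logarithmic factors at the two transitions and to extend the results to $(r,s)$-robustness.

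## Appendix

### A. Probabilistic Inequalities

Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $x>0$. We use the standard Chernoff bounds
$$\mathbb P[X\ge\mu+x]\le e^{-x^2/(2\mu+x)}\ \text{ if }\mathbb EX\le\mu,\qquad
\mathbb P[X\le\mu-x]\le e^{-x^2/(2\mu)}\ \text{ if }\mathbb EX\ge\mu>0.$$
For $0<\eta<1$ we also have
$$\mathbb P\big[X<(1-\eta)\mathbb EX-x/\eta\big]\le e^{-x}.\tag{3}$$
This follows from Markov's inequality and the bound $\mathbb Ee^{-\eta X}\le e^{-\eta(1-\eta)\mathbb EX}$.

### B. Proofs of the Lemmas from Section V

**Proof of Lemma 1.** Each entry of a record either repeats an earlier vertex or uses a new one, and a new vertex is sampled with probability $p$. Hence the expected number of records of length $j\le4t$ lying in $U$ is at most $(2(t+j))^j\le(10t)^j$.

Conditioning on a given record lying in $U$ only adds vertices to $U$, and $\varphi_\pi\ge0$. By (3), the conditional probability that this record violates the inequality is at most $e^{-jL}$. The total failure probability is at most $\sum_{j\ge1}(\delta/6)^j\le\delta/5$. ∎

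**Proof of Lemma 2.** If $u\notin X\cap Y$, the arguments of $c$ in $w^+_\pi(u,X)$ and $w^-_\pi(u,Y)$ sum to at most $1$. The two weights therefore sum to at least $1$. Consequently, if $X$ is $(\pi,+)$-stable and $Y$ is $(\pi,-)$-stable, every $v\in X\cap Y$ satisfies
$$|N(v)\setminus(X\cap Y)|\le\operatorname{load}^+_\pi(v,X)+\operatorname{load}^-_\pi(v,Y)<r.\tag{4}$$

Now let $X=\operatorname{Peel}(W,\pi,+)$ and $Y=\operatorname{Peel}(V\setminus W,\pi,-)$. These sets are disjoint. Since Compress returned, $A\subseteq X$ and $B\subseteq Y$. Let $P=\operatorname{Peel}(V,\pi,+)\supseteq X$ and $Q=\operatorname{Peel}(V,\pi,-)\supseteq Y$.

The sets $X\cap Q$ and $P\cap Y$ are disjoint, and by (4) neither is $r$-reachable. So one of them is empty. If $P\cap Y=\varnothing$, then $P$ separates $(A,B)$. If $X\cap Q=\varnothing$, then $V\setminus Q$ does. ∎

**Proof of Lemma 3.** Fix $u$, write $a=a_\pi(u)$ and $b=b_\pi(u)$, and consider only the $a+b$ entries with $u\in N(v_j)$. For $x\in\eta\mathbb Z$, let $\psi(x)=\sum_{i\ge0}c(x+i\eta)$. Then $0\le\psi(x)\le\max\{0,1-x\}/\eta$.

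Call a block of consecutive entries a *run* if it can be described by a state $x$ as follows. A positive entry is charged $c(x)$ and raises $x$ by $\eta$. A negative entry is charged $1-c(x)$ and lowers $x$ by $\eta$. The charge plus the change in $\psi$ is $0$ for a positive entry. For a negative entry it is $1-c(x)+c(x-\eta)\le1+\eta$. Thus a run from $x$ to $x'$ with $b'$ negative entries has total charge at most
$$(1+\eta)b'+\psi(x)-\psi(x').\tag{5}$$

If $a+b\le\theta$, the first claim is immediate. Otherwise, suppose the first $\theta$ entries consist of $a_0$ positive and $b_0$ negative ones. The remaining entries form a run starting at $x_0=1/2+\eta(a_0-b_0)$, and $\psi(x_0)\le b_0+1/(2\eta)$. By (5),
$$f(u)\le\theta+(1+\eta)(b-b_0)+b_0+1/(2\eta)\le(1+\eta)b+2\theta.$$
Exchanging the signs gives the same bound with $a$ in place of $b$. This proves the first claim.

Now let $\pi$ come from Compress. Each $v_j$ has load at least $r/2$ when it is deleted, so $f(V)\ge kr/2$. If $u\notin A\cup B$, then $f(u)\le a+b=\tau(u)$.

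Let $u\in A$, so that $\tau(u)=b$. For positive entries $u\in X_j$, because no vertex of $A$ is deleted before $v_j$. For negative entries $u\notin X_j$, because $X_j\subseteq V\setminus W$. Hence the first $\min\{\theta,a+b\}$ entries form a run starting at $x=1$, where $\psi(1)=0$. If $a+b\le\theta$, then (5) gives $f(u)\le(1+\eta)b$.

Otherwise this run ends at $x_0+1/2$. Applying (5) to both runs gives
$$f(u)\le(1+\eta)b+\psi(x_0)-\psi(x_0+1/2).$$
The last difference is zero if $x_0\ge1$, and is always at most $1/(2\eta)$. If $x_0<1$, then $a_0-b_0<1/(2\eta)$, so $b_0\ge\theta/4$ and $1/(2\eta)\le\eta b$. In both cases $f(u)\le(1+2\eta)b$. The case $u\in B$ is symmetric. ∎

**Proof of Lemma 4.** Keep $U$ and $\pi$ fixed, and give the entries of $\pi$ independent uniform times in $[0,1]$. Let $\pi^x$ be the subrecord of entries with time at most $x$. Define
$$\hat h(u)=(\theta-1)\int_0^\infty\mathbf 1[u\in H_{\pi^x}]\,\frac{dx}{x^2}.$$
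We first show that
$$(1-\eta)h_\pi(u)\le\mathbb E\hat h(u)\le h_\pi(u).\tag{6}$$

All terms vanish outside $H_\pi$. Let $u\in H_\pi$, with counts $a,b\ge\theta$. Let $\alpha$ be the $\theta$-th smallest time among the $a$ positive entries counted at $u$, and put $\hat a=(\theta-1)/\alpha$. Define $\hat b$ likewise. Then $\hat h(u)=\min\{\hat a,\hat b\}$.

Since $\alpha$ has distribution $\mathrm{Beta}(\theta,a-\theta+1)$,
$$\mathbb E\hat a=a,\qquad\mathbb E\hat a^2=a(a-1)\frac{\theta-1}{\theta-2}.$$
Thus $\operatorname{Var}\hat a\le a^2/(\theta-2)\le\eta^2a^2$. Writing $y^+=\max\{y,0\}$, we get $\mathbb E(1-\hat a/a)^+=\frac12\mathbb E|1-\hat a/a|\le\eta/2$. The same holds for $\hat b$. The upper bound in (6) follows from the two means. The lower bound follows from
$$\min\{\hat a,\hat b\}\ge\min\{a,b\}\big[1-(1-\hat a/a)^+-(1-\hat b/b)^+\big].$$

Every $\pi^x$ lies in $U$, and $H_{\pi^x}$ is empty if $|\pi^x|\le1$. With $K_x=|\pi^x|\,\mathbf 1[|\pi^x|\ge2]$, the hypothesis gives
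$$(1-\eta)p\,|H_{\pi^x}|\le|H_{\pi^x}\cap U|+K_xL/\eta.\tag{7}$$
We have $\mathbb EK_x\le\min\{k^2x^2,kx,k\}$, where the first bound uses $K_x\le|\pi^x|(|\pi^x|-1)$. Splitting the integral at $1/k$ and $1$ yields
$$\int_0^\infty\mathbb EK_x\,\frac{dx}{x^2}\le k(2+\ln k)\le kL.$$
Multiply (7) by $(\theta-1)/x^2$, integrate, take expectations, and apply (6). ∎

### C. Proof of Theorem 2

In this subsection $\eta=\epsilon/8$. For $C\ge26\cdot8^4$, the hypothesis gives
$$pr^2\ge26nL^2/\eta^4.\tag{8}$$
In particular $\eta^2r\ge20\sqrt n>3\ln(2n)$.

*A certificate in $G$.* Fix sets $P^+,P^-\subseteq V$, not necessarily disjoint, and vertices $v^\pm\in P^\pm$. Let $I$ be the set of pairs $(v,\pm)$ with $v\in P^\pm$. Call $(v^+,+)$ and $(v^-,-)$ *special*. Let $\Lambda$ be the set of probability distributions on $I$ that give each nonspecial pair mass at most $1/(\eta r)$.

A *labeling* consists of functions $x^\pm:V\to[0,1]$, supported on $P^\pm$, with $x^++x^-\le1$. The *deficit* of $(v,\pm)$ is $\sum_{u\in N(v)}(1-x^\pm(u))$. We claim that, for every labeling, some $\lambda\in\Lambda$ has mean deficit at least $(1-2\eta)r$.

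Suppose not, and call a pair *bad* if its deficit is at least $(1-2\eta)r$. Then the special pairs are not bad, and fewer than $\eta r$ pairs are bad. Independently place each $u$ in $A^+$, in $A^-$, or in neither, with probabilities $x^+(u)$, $x^-(u)$, and the remainder. Since $2ne^{-\eta^2r/3}<1$, some outcome has $|N(v)\setminus A^\pm|<(1-\eta)r$ for every pair $(v,\pm)$ that is not bad.

Remove $v$ from $A^\pm$ whenever $(v,\pm)$ is bad. Every pair that is not bad now has $|N(v)\setminus A^\pm|<r$. The special pairs and $d_{\min}\ge r$ show that both sets are nonempty. They are disjoint and not $r$-reachable, a contradiction.

By the minimax theorem, one $\lambda\in\Lambda$ works for all labelings. Let $\alpha^\pm(u)$ be the $\lambda$-mass of the pairs $(v,\pm)$ with $u\in N(v)$, and set
$$\varphi=\alpha^++\alpha^--\max\{\alpha^+\mathbf 1_{P^+},\ \alpha^-\mathbf 1_{P^-}\}.$$
Then $0\le\varphi\le1$. Minimizing the mean deficit one vertex at a time shows that $\varphi(V)\ge(1-2\eta)r$.

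*A short list of certificates.* Put $s=(1-8\eta)pr$ and $q=3L/(\eta^2pr)\le1$. Given a record, let $v^+,v^-$ be its first two vertices. Let $Z^\pm$ be the set of vertices in its later entries of sign $\pm$, and define
$$P^\pm=\{v\in V:|N(v)\cap Z^\pm|\le q(s+\eta pr)\}.$$
If $v^+\in P^+$ and $v^-\in P^-$, assign the function $\varphi$ above to the record. All other records receive zero. With probability at least $1-\delta$, the conclusion of Lemma 1 holds and $2\le|U|\le2t$. Assume both.

*Excluding a witness.* Suppose $(A^+,A^-)$ is an $s$-witness in $G[U]$, and choose $v^\pm\in A^\pm$. For $v\in V$, let $d(v,\pm)=|(N(v)\cap U)\setminus A^\pm|$. Keep each vertex of $U$ independently with probability $q$ to obtain $Z$. Let $Z^\pm=Z\setminus A^\pm$, and define $P^\pm$ and $I$ as above. Call a pair in $I$ *wrong* if $d(v,\pm)>s+2\eta pr$.

By the Chernoff bounds, a given vertex of $A^\pm$ misses $P^\pm$ with probability at most $e^{-L}$. A given pair is wrong with probability at most $e^{-L}$, so the expected number of wrong pairs is at most $1/(30p)$. The following properties therefore fail with probabilities at most $1/30$, $1/15$, and $1/2$, respectively:

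- $A^+\subseteq P^+$ and $A^-\subseteq P^-$;
- at most $1/(2p)$ pairs are wrong;
- $|Z|\le4qt$.

Fix $Z$ with all three properties. The corresponding record lies in $U$ and has length at most $2+8qt\le26nL/(\eta^2r)\le4t$. Lemma 1 and (8) give
$$\varphi(U)\ge(1-\eta)(1-2\eta)pr-\frac{26nL^2}{\eta^3r}\ge(1-4\eta)pr.$$

On the other hand, the sets $A^\pm\subseteq P^\pm$ are disjoint, so $\varphi\le\alpha^+\mathbf 1_{V\setminus A^+}+\alpha^-\mathbf 1_{V\setminus A^-}$. The special pairs are not wrong. Hence, using (8) again,
$$\varphi(U)\le\sum_{i\in I}\lambda(i)d(i)\le s+2\eta pr+\frac1{2p}\cdot\frac{2t}{\eta r}\le(1-5\eta)pr.$$
This contradiction proves the theorem. ∎

### D. Proof of Theorem 3

Both constructions use disjoint cliques $S$ and $T$ of size at least $3r$, and a family of further cliques $X_i$ of size $3r$. Fix $S_0\subseteq S$ and $T_0\subseteq T$ of size $r/2$. Every vertex of every $X_i$ also has $S_0\cup T_0$ as in-neighbors. The remaining vertices are *relays*, which carry information from the $X_i$ back to $S$ and $T$.

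Two of the $X_i$ form an $r$-witness, so $R(G)\le r$. Call a nonempty set *closed* if it is not $r$-reachable. In each construction we check the following.

> (∗) A closed set containing a relay meets some $X_i$. A closed set meeting $S$ or $T$ meets more than half of the $X_i$.

This implies $r$-robustness. A closed set meeting some $X_i$ meets $S_0\cup T_0$, so every closed set meets $S$ or $T$. By (∗), any two closed sets then meet a common $X_i$. Each contains all but at most $r-1$ vertices of that clique, so the two sets intersect.

By Chebyshev's inequality, except with probability $1/(\epsilon^2pr)$,
$$0<|S_0\cap U|,\ |T_0\cap U|\le(1/2+\epsilon)pr.\tag{9}$$

*Part 1.* Let $\ell=\lceil24r^2/n\rceil\le r$ and $m=2\lceil r/\ell\rceil$, so that $2r\le m\ell\le4r$. Use cliques $X_1,\dots,X_m$ and relay sets $S_i,T_i$ of size $\ell$, for $1\le i\le m$. Each vertex of $S_i\cup T_i$ has in-neighborhood $X_i$. Each vertex of $S$ also has $S_1\cup\dots\cup S_m$ as in-neighbors, and likewise for $T$.

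With $|S|=|T|=3r$, there are at most $12r^2/\ell+14r\le n$ vertices. Enlarge $S$ to reach exactly $n$. The minimum in-degree is $3r$. A closed set meeting $S_i\cup T_i$ meets $X_i$. A closed set meeting $S$ misses fewer than $r/\ell\le m/2$ of the relay sets $S_i$, and likewise for $T$. So (∗) holds.

Let $J$ be the set of $i\in\{1,\dots,m\}$ with $S_i\cap U\ne\varnothing$, and put
$$A=U\cap\Big(S\cup\bigcup_{i\in J}(S_i\cup X_i)\Big),\qquad B=U\cap\Big(T\cup\bigcup_{i\notin J}(T_i\cup X_i)\Big).$$
In $G[U]$, a vertex of $X_i$ has $|S_0\cap U|$ or $|T_0\cap U|$ in-neighbors outside its own set. A vertex of $T$ has $\sum_{i\in J}|T_i\cap U|$ of them. All other vertices of $A\cup B$ have none.

The last sum has mean at most $m(p\ell)^2\le4p^2r\ell$. It exceeds $pr/2$ with probability at most $8p\ell\le8p+192pr^2/n$. Together with (9), this proves Part 1.

*Part 2.* Fix $k\ge2$ with $8kp^k\le1$, and let $b=2kr$. Use one clique $X_w$ for each word $w\in\{1,\dots,b\}^k$. Introduce relays $s_x$ and $t_x$ for every nonempty word $x$ of length at most $k$, with the following edges.

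- Vertices of $S$ also have all $s_x$ with $|x|=1$ as in-neighbors. Vertices of $T$ also have all $t_x$ with $|x|=1$.
- For $|x|<k$, the in-neighbors of $s_x$ are the $s_{xi}$, and those of $t_x$ are the $t_{ix}$, for $1\le i\le b$.
- For $|w|=k$, both $s_w$ and $t_w$ have in-neighborhood $X_w$.

Then $n=O(r^{k+1})$. At each level of either tree, a closed set that contains a vertex contains more than $b-r$ of its $b$ children. Since $(1-1/(2k))^k\ge1/2$, property (∗) holds.

Call a word *alive* if $s_x\in U$ for each of its nonempty prefixes $x$, including the word itself. Let $A$ consist of the sampled vertices among $S$, the $s_x$ with $x$ alive, and the $X_w$ with $w$ alive. Let $B$ consist of the sampled vertices among $T$, the $t_x$ with $|x|<k$, and the $t_w$ and $X_w$ with $|w|=k$ and $w$ not alive.

Vertices of the cliques $X_w$ are covered by (9). The only other vertices of $A\cup B$ with sampled in-neighbors outside their own set are the $t_x$ with $|x|=k-1$. For such a vertex, these in-neighbors are the sampled $t_{ix}$ with $ix$ alive.

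Words with different first letters share no nonempty prefix. So the number of these in-neighbors has distribution $\mathrm{Bin}(b,p^{k+1})$, with mean at most $pr/4$. A Chernoff bound and a union bound over the $b^{k-1}$ words show that all these numbers are at most $pr/2$, with probability tending to $1$. Together with (9), this proves Part 2. ∎

## References

[1] Y. Yi, Y. Wang, X. He, S. Patterson, and K. H. Johansson, "A sample-based algorithm for approximately testing $r$-robustness of a digraph," arXiv:2207.12110, 2022.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[3] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, 2015.

[4] H. J. LeBlanc and X. Koutsoukos, "Algorithms for determining network robustness," *Proc. HiCoNS*, 2013.

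[5] J. Usevitch and D. Panagou, "Determining $r$- and $(r,s)$-robustness of digraphs using mixed integer linear programming," *Automatica*, 2020.

[6] E. Moradi Shahrivar, M. Pirani, and S. Sundaram, "Robustness and algebraic connectivity of random interdependent networks," arXiv:1508.03650, 2015.

[7] D. R. Karger, "Random sampling in cut, flow, and network design problems," *Math. Oper. Res.*, 1999.

[8] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," *Proc. SODA*, 2014.

[9] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn, "Tight bounds on vertex connectivity under sampling," *ACM Trans. Algorithms*, 2017.

[10] M. Christoph, Z. Hunter, and B. Sudakov, "Thinning and sprinkling: from robust sampling to almost Hamiltonicity," arXiv:2609.30165, 2026.

[11] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, 1998.

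[12] S. Arora, D. Karger, and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *J. Comput. Syst. Sci.*, 1999.

[13] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.*, 2003.

[14] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[15] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, 1982.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[17] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee, "Boosting the margin: a new explanation for the effectiveness of voting methods," *Ann. Statist.*, 1998.

[18] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla, "On synopses for distinct-value estimation under multiset operations," *Proc. SIGMOD*, 2007.
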